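# Risk and resampling with infinitely many candidate models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian model averaging over a countable list of Gaussian linear models with known variance. Model $j$ adds $d_j$ regressors to a common smallest model and has prior weight $w_j$. Neither the priors nor the parameter change with the sample size. For a replicated design (the Gaussian sequence model), we determine exactly which weights guarantee each of two properties for all such lists and all within-model priors. The properties are required at prior-almost every parameter of each model whose prior has a density. Risk of order $1/n$ is guaranteed if and only if $\sum_j w_j\{h_j(d_j+h_j)\}^{1/4}<\infty$, where $h_j=\log(e/w_j)$. The risk is then asymptotically that of least squares in the true model. The same condition is exact for integrated risk over arbitrary fixed designs. Bootstrap consistency is guaranteed if and only if a second, strictly stronger, series condition holds. For nested models with $d_j=j$, the two conditions are $\sum_j w_j(j\log j)^{1/4}<\infty$ and $\limsup_j w_j^{1/j}<\sqrt{2/e}$.

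## Contents

1. Introduction
2. Issues with infinitely many models
3. Risk profile of the Bayesian model average
4. The Bayesian model average and the bootstrap
5. Two examples
6. Discussion and conclusions

## 1. Introduction

Lists of candidate models often have no natural end: one more polynomial term or one more regressor can always be entertained. A Bayesian handles such a list by choosing weights that sum to one. It is far less clear which weights allow the resulting estimator to keep the frequentist properties it would have if the model were known.

Uniform guarantees are too much to ask, since Yang [22] showed that consistent selection or averaging is incompatible with the minimax rate. Chatterjee and Mukhopadhyay [6] therefore held the parameter fixed. For two nested regression models, they showed that a Bayesian model average has bounded normalized risk. They also constructed other weights for which the bootstrap is consistent, and asked when the bootstrap recovers the sampling behavior of the Bayesian average itself. We take up both the risk question and the bootstrap question for infinite lists, using the posterior mean as the estimator.

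The general results we know of are of three kinds. Prior mass alone controls risk accumulated over sample sizes [2], but such a bound does not give the same rate at each sample size. Exponential weights have sharp risk bounds at each sample size when the likelihood is tempered [7, 11, 15], and are then no longer posterior probabilities. For the ordinary posterior, consistency, contraction rates and oracle properties are known under sufficient conditions [10, 13, 21, 23]. A typical condition is summability of a power of the weights smaller than one, which also appears in [3].

In the first part of this paper we find the exact condition for bounded normalized risk in Gaussian linear models with known variance. For models of bounded dimension it is $\sum_j w_j\sqrt{\log(1/w_j)}<\infty$, which is weaker even than finiteness of the entropy of the weights. Dimension enters only through its fourth root.

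In the second part we find the exact condition for bootstrap consistency. Resampling is known to favor unnecessarily large models [18, 19]; see [12] for resampled posterior model probabilities. We identify the prior penalty that overcomes this effect. It is much heavier than the one needed for risk, so a model average can be asymptotically normal and efficient at a fixed parameter while its bootstrap fails there.

Throughout, *exact* means necessary and sufficient for the property to hold for all lists with the given dimensions and weights, and all within-model priors. The pointwise and bootstrap guarantees are for a replicated design, and hold at almost every parameter of a model whose prior has a density.

Section 2 sets out the framework. Section 3 treats risk and Section 4 the bootstrap. Section 5 evaluates the conditions for two kinds of list, and Section 6 records some open issues.

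## 2. Issues with infinitely many models

We observe
$$Y_t=\mu+e_t,\qquad t=1,\ldots,n,\tag{2.1}$$
where $\mu\in\ell^2$ and the $e_t$ are independent sequences of independent $N(0,1)$ variables. Regressors are vectors in $\ell^2$, whose norm we write as $|\cdot|$. For finitely many regressors with Gram matrix $Q$, this experiment is equivalent to linear regression with $\mathbf X^T\mathbf X=nQ$.

The models $M_0,M_1,\ldots$ are finite dimensional subspaces of $\ell^2$. For $j\ge1$ we assume $M_0\subset M_j$ and $\dim M_j=\dim M_0+d_j$, with $d_j\ge1$. Model $j$ has a prior $\pi_j$ and a weight $w_j>0$, with $\sum_jw_j=1$. We regard the dimensions and weights as given, and call a choice of subspaces and priors a *specification*. Model $i$ is *regular* if $\pi_i$ has a Lebesgue density on $M_i$. The model $M_0=\{0\}$ is allowed and counts as regular.

With $\Pi=\sum_jw_j\pi_j$, the model-averaged estimator and its risk are
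$$\hat\mu=\frac{\int\theta\, e^{n\langle\theta,\bar Y\rangle-n|\theta|^2/2}\,\Pi(d\theta)}{\int e^{n\langle\theta,\bar Y\rangle-n|\theta|^2/2}\,\Pi(d\theta)},\qquad R_n(\mu)=E|\hat\mu-\mu|^2 .$$
The risk is taken to be infinite if $\hat\mu$ is not almost surely defined.

With a finite list, every wrong model is eventually refuted. With an infinite list, new models may be on the verge of detection at every sample size, and we must control their combined effect.

We use the following local coordinates. Fix a model $M=M_i$ of dimension $k$, with orthogonal projection $H$, and a point $\mu\in M$. Decompose along $M\oplus M^\perp$:
$$\sqrt n(\theta-\mu)=(a,b),\qquad \sqrt n(\bar Y-\mu)=(x,z),\qquad\sqrt n(\hat\mu-\mu)=(\hat a,\hat b).$$
Let $\Pi_*$ be the image in these coordinates of $\Pi$ restricted to $M$. For $j\ge1$, let $\Pi_j$ be the image of $w_j\pi_j$ restricted to $\{\theta\notin M\}$. These measures depend on $n$. Under $\Pi_j$, the vector $b$ lies in a fixed subspace of $M^\perp$ of dimension at most $d_j$. We enlarge it to dimension $d_j$ and denote its projection by $G_j$.

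Let $\phi$ be the standard normal density on $M$, and put
$$L_b(z)=e^{\langle b,z\rangle-|b|^2/2},\qquad g_*(x)=\int\phi(x-a)\,d\Pi_*,\qquad g_j(x,z)=\int\phi(x-a)L_b(z)\,d\Pi_j .$$
The posterior has density $\phi(x-a)L_b(z)/(g_*+\sum_jg_j)$ with respect to $\Pi_*+\sum_j\Pi_j$. It is unchanged if all these measures are multiplied by a common factor.

**Lemma 2.1.** *Let model $i$ be regular, and let $s_j>0$ be summable. For $\pi_i$-almost every $\mu$, the common factor can be chosen so that the following hold, with constants $c,C>0$ that do not depend on $n$.*

(i) *$g_*\to1$ and $\nabla g_*\to0$ uniformly on bounded sets. Also $\phi(x)/g_*(x)\le Ce^{-c|x|}$ and $\int e^{-c|a|}d\Pi_*\le C$.*

(ii) *The numbers $m_j=w_j^{-1}\int e^{-c|a|}d\Pi_j$ satisfy $\sum_js_jm_j\le C$, and $\sup_n\sum_{j>J}s_jm_j\to0$ as $J\to\infty$.*

(iii) *$\int e^{-c|a|}\eta(|b|)\,d\Pi_j\to0$ for each $j$ and each bounded $\eta\ge0$ that vanishes at infinity.*

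*Proof.* For a finite measure $\lambda$ on $M$, let $\lambda^\sharp(\mu)=\sup_{r>0}r^{-k}\lambda\{u:|u-\mu|\le r\}$. By the Hardy–Littlewood inequality [17, Chapter 7], the set $\{\lambda^\sharp>t\}$ has Lebesgue measure at most $C_k\lambda(M)/t$. Thus $\lambda^\sharp$ is finite almost everywhere, and it decreases to zero almost everywhere along any sequence of measures decreasing to zero. Summing over shells gives, for every $c>0$,
$$n^{k/2}\int e^{-c\sqrt n|u-\mu|}\lambda(du)\le C_{k,c}\,\lambda^\sharp(\mu).\tag{2.2}$$

Let $p$ be the density of the absolutely continuous part of $\Pi$ restricted to $M$. It is positive $\pi_i$-almost everywhere. Take the common factor to be $n^{k/2}/p(\mu)$. By Lebesgue's differentiation theorem, for almost every such $\mu$, $\Pi_*$ converges to Lebesgue measure in total variation on bounded sets. Together with (2.2), this gives the limits and the last bound in (i).

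For $n\ge n_0$, say, the caps $\{|a|\le2,\ \langle a,u\rangle\ge1\}$ with $|u|=1$ have $\Pi_*$-mass bounded away from zero. By rescaling, the same is true for all $n$ if the threshold $1$ is replaced by $c=n_0^{-1/2}$. Hence
$$g_*(x)/\phi(x)=\int e^{\langle a,x\rangle-|a|^2/2}d\Pi_*\ge C^{-1}e^{c|x|}.$$

For (ii), apply (2.2) to the projections on $M$ of $\sum_{j>J}s_j\pi_j$. For (iii), apply it to the projection of $\pi_j$ restricted to $\{0<|\theta-H\theta|\le\delta\}$. This part of the integral tends to zero with $\delta$, uniformly in $n$. The remainder is at most $w_jm_j\sup_{r\ge\delta\sqrt n}\eta(r)$, which tends to zero. $\square$

Our counterexamples use *orthogonal specifications*. In these, $M_j=M_0\oplus V_j$ with $M_0,V_1,V_2,\ldots$ mutually orthogonal, $\pi_0$ is standard normal, and $\pi_j$ is the product of $\pi_0$ and a prior on $V_j$. Let $z_j$ be the component of $z$ in $V_j$, and let $f_j(z_j)$ be the average of $L_b(z)$ under the $j$th prior. The factors involving $x$ cancel, and for every $\mu\in M_0$,
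$$\hat b=\frac{\sum_{j\ge1}w_j\nabla f_j(z_j)}{w_0+\sum_{j\ge1}w_jf_j(z_j)}.\tag{2.3}$$

## 3. Risk profile of the Bayesian model average

Define
$$\rho(w,d)=\{h(d+h)\}^{1/4},\quad\text{where } h=\log(e/w),$$
and write $\rho_j=\rho(w_j,d_j)$. For small $w_j$, this is the order of the smallest shift that the chi-square test of level $w_j$ detects in $d_j$ dimensions; compare [1]. Our condition is
$$\sum_{j\ge1}w_j\rho_j<\infty.\tag{R}$$

A testing argument alone would lead to $\sum_jw_j\rho_j^2$. We remove one factor of $\rho_j$ with Stein's identity [20], which was applied to mixtures of estimators in [9, 15].

To treat fixed and random $\mu$ together, let $x$ have any density $\psi$ on $M$, and let $z$ be an independent standard Gaussian. Write $E$ for the corresponding expectation. Write $P_{a,b}$ and $E_{a,b}$ for the law and expectation under which $(x-a,z-b)$ is standard Gaussian. Under that law $N=\langle b,z-b\rangle/|b|$ is $N(0,1)$ and independent of $x$. For $F=F(a,b,x,z)\ge0$, put
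$$Q_jF=E\,\frac{\int F\,\phi(x-a)L_b(z)\,d\Pi_j}{g_*+g_j}.$$
This is an upper bound for the contribution of $\Pi_j$ to the expected posterior mean of $F$. It satisfies
$$Q_jF\le EF\quad\text{if $F$ depends only on }(x,z),\tag{3.1}$$
$$Q_jF\le\int E_{a,b}\{F\,\psi(x)/g_*(x)\}\,d\Pi_j .\tag{3.2}$$
Let $A_j$ be the right side of (3.2) for $F=1$, and let $U_j=Q_j(1+N^2)$. Then $U_j\le2A_j$.

**Lemma 3.1.** *If the series below converges, then $\hat b$ exists almost surely and*
$$E|\hat b|^2\le\sum_{j\ge1}\rho_j\{U_j(25A_j+16w_j)\}^{1/2}.$$

*Proof.* We first show that
$$Q_j|b|^2\le\rho_j^2(25A_j+16w_j).\tag{3.3}$$
Drop the subscript on $\rho_j$, $d_j$ and $h_j=\log(e/w_j)$. Put $r=|b|$ and $W=2(|G_jz|^2-d)$. By (3.2), the set $\{r^2\le8\rho^2\}$ contributes at most $8\rho^2A_j$.

We have $P(\chi^2_d-d\ge2\sqrt{du}+2u)\le e^{-u}$ for $u>0$ [14, Lemma 1]. Since $\sqrt{dh}\le\rho^2$ and $h\le\rho^2$, it follows that $P(W>8s\rho^2)\le e^{-sh}$ for $s\ge1$. By (3.1), the set $\{8\rho^2<r^2\le W\}$ contributes at most
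$$E(W;\,W>8\rho^2)\le16\rho^2e^{-h}\le16\rho^2w_j .$$

Under $P_{a,b}$, the variable $|G_jz|^2$ has mean $d+r^2$ and variance $2d+4r^2$. For $r^2>8\rho^2$, Chebyshev's inequality gives
$$r^2P_{a,b}(W<r^2)\le8d/r^2+16\le17\rho^2 .$$
By (3.2) and the independence of $x$ and $z$, the remaining set contributes at most $17\rho^2A_j$. This proves (3.3).

Suppose now that only finitely many $\Pi_j$ are retained. Then $\hat b$ is a smooth function of finitely many coordinates of $z$, with divergence $E(|b|^2\mid x,z)-|\hat b|^2$. This is integrable by (3.3). Stein's identity equates its mean with $E\langle\hat b,z\rangle$, so
$$E|\hat b|^2=E\,E\{\langle b,b-z\rangle\mid x,z\}\le\sum_jQ_j(|b||N|)\le\sum_j\{U_j\,Q_j|b|^2\}^{1/2}.$$
The $Q_j$ do not depend on which measures are retained. The last series, taken over all $j$, also bounds $\sum_jQ_j|b|$. Hence the full posterior mean exists and is the almost sure limit of the truncated ones. Fatou's lemma completes the proof. $\square$

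**Proposition 3.1.** *For every specification, every $i$ and every $n$,*
$$\int nR_n(\mu)\,\pi_i(d\mu)\le w_i^{-1}\Big(4\dim M_i+10\sum_{j\ge1}w_j\rho_j\Big).$$

*Proof.* Center the local coordinates at the origin, with common factor one. Let $\psi$ be the density of $x$ when $\mu$ is drawn from $\pi_i$. Then $\psi\le g_*/w_i$, so $A_j\le w_j/w_i$. Lemma 3.1 gives $E|\hat b|^2\le\sqrt{82}\,w_i^{-1}\sum_jw_j\rho_j$.

When $\mu$ is drawn from $\Pi$, Jensen's inequality gives $E|\hat a-x|^2\le k$. When it is drawn from $\pi_i$, this mean is therefore at most $k/w_i$. The component of the normalized risk in $M_i$ is thus at most $2k+2k/w_i$. $\square$

The next lemma shows that a single model can cost as much as $w_j\rho_j$. The prior is a random code, at the critical point of what is essentially Derrida's random energy model [8].

**Lemma 3.2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$ and $0<w\le e^{-2}$, some finite mixture $\gamma$ of nondegenerate normal laws on $\mathbb R^d$ satisfies*
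$$E\frac{|w\nabla f(z)|^2}{\{1+wf(z)\}^2}\ge c\,w\rho(w,d),\qquad\text{where } f=\int L_b\,\gamma(db),\quad z\sim N(0,I_d).$$

*Proof.* For an integer $K\ge1$, put $r^2=2\log(K/w)\ge4$. Take the largest $K$ with $r^4\le d\log\{1/(2w)\}$, or $K=1$ if there is none. Then $r^2\ge h$. Since $2K$ violates the inequality, $4r^4\ge d\log\{1/(2w)\}\ge dh/3$. Therefore $\rho^4\le13r^4$.

Draw $b_1,\ldots,b_K$ independently and uniformly from the sphere of radius $r$, and for now let $\gamma$ be their empirical law. Put $X_s=(w/K)L_{b_s}(z)$. The events
$$\mathcal E_s=\Big\{2\le X_s\le2e,\ \sum_{t\ne s}X_t\le1\Big\}$$
are disjoint. On $\mathcal E_s$,
$$\frac{|w\nabla f|}{1+wf}\ge\frac{r(X_s-1)}{X_s+2}\ge\frac r4 .$$

Let $P'$ be the law under which $z-b_s$ is standard normal and independent of the code. Changing measure gives $P(\mathcal E_s)\ge wP'(\mathcal E_s)/(2eK)$. Under $P'$ we have $X_s=e^{rN}$ and $|z|^2=(r+N)^2+\chi^2_{d-1}$, with the two terms independent. The event $2\le X_s\le2e$ confines $N$ to a subinterval of $[0,1]$ of length $1/r$, so it has probability at least $1/(5r)$. Given this event, $|z|^2\le d+2r^2$ with probability at least $1/2$, because the median of a chi-square law does not exceed its mean.

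A uniform unit vector $u$ satisfies $Ee^{\langle u,y\rangle}\le e^{|y|^2/(2d)}$. So if $K>1$, the conditional mean of $\sum_{t\ne s}X_t$, given $b_s$ and such a $z$, is at most $we^{r^4/d}\le1/2$. By Markov's inequality, $P'(\mathcal E_s)\ge1/(20r)$, and this also holds if $K=1$.

Summing over $s$ bounds the required expectation, averaged over codes, from below by a constant times $wr$. Choose a code that attains the bound, and convolve its empirical law with $N(0,\epsilon^2I_d)$. By Fatou's lemma, at least half of the bound survives for small $\epsilon$. $\square$

We can now prove the main result on risk.

**Theorem 3.1.** *In the model (2.1), the following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For every specification and every regular model $i$, $\sup_nnR_n(\mu)<\infty$ for $\pi_i$-almost every $\mu$.*

(c) *For every specification and every $i$, $\sup_n\int nR_n\,d\pi_i<\infty$.*

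*Under* (R), *for almost every $\mu$ as in* (b),
$$nE|\hat\mu-H\bar Y|^2\to0\qquad\text{and}\qquad nR_n(\mu)\to\dim M_i .$$
*If* (R) *fails, there is a specification, with every prior a finite mixture of nondegenerate normal laws, in which $\limsup_n\inf_{\mu\in M_0}nR_n(\mu)=\infty$.*

*Proof.* Assume (R). Proposition 3.1 gives (c). For (b) and the limits, use Lemma 2.1 with $s_j=w_j\rho_j$, and take $\psi=\phi$. Put $F=1+N^2+|x-a|^2$. By (3.2) and Lemma 2.1(i),
$$A_j+Q_jF^2\le Cw_jm_j .\tag{3.4}$$
For any $T$, (3.1) and (3.2) give
$$Q_j1\le P(\chi^2_{d_j}>T^2)+C\int e^{-c|a|}P_{a,b}(|G_jz|\le T)\,d\Pi_j .$$
The integral tends to zero by Lemma 2.1(iii). Hence $Q_j1\to0$ for each $j$, and then $Q_jF\to0$ by (3.4) and the Cauchy–Schwarz inequality.

Each term of the series in Lemma 3.1 therefore tends to zero. The $j$th term is at most $Cw_j\rho_j(1+m_j)$, so Lemma 2.1(ii) controls the tails uniformly in $n$. Thus $E|\hat b|^2$ is bounded in $n$ and tends to zero. The same is true of $\sum_jQ_jF$.

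For the other component, convexity gives
$$E|\hat a-x|^2\le E|\nabla\log g_*(x)|^2+\sum_jQ_jF .$$
By Lemma 2.1(i), $\nabla\log g_*\to0$ pointwise, and
$$E|\nabla\log g_*|^4\le\iint|a-x|^4\phi(x-a)\frac{\phi(x)}{g_*(x)}\,dx\,d\Pi_*\le C.$$
So $nE|\hat\mu-H\bar Y|^2=E|\hat a-x|^2+E|\hat b|^2$ is bounded and tends to zero. Since $nE|H\bar Y-\mu|^2=k$, this proves (b) and both limits.

Suppose that (R) fails. Partition the positive integers into consecutive finite blocks $J_l$ with $\sum_{j\in J_l}w_j\rho_j\ge l$. Let $\gamma_j$ be given by Lemma 3.2, or be standard normal for the finitely many $j$ with $w_j>e^{-2}$. In an orthogonal specification, for $j\in J_l$, let the prior on $V_j$ be $\gamma_j$ scaled by $n_l^{-1/2}$. Take $n_l$ increasing so fast that all these priors have first absolute moment at most one. Then $\hat\mu$ exists almost surely.

At $n=n_l$, the component of (2.3) in $V_j$ is $w_j\nabla f_j/(w_jf_j+S_j)$, where $S_j\ge0$ is independent of $z_j$ and $ES_j\le1$. Jensen's inequality in $S_j$ and orthogonality give, for large $l$ and every $\mu\in M_0$,
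$$n_lR_{n_l}(\mu)\ge\sum_{j\in J_l}E\frac{|w_j\nabla f_j|^2}{(1+w_jf_j)^2}\ge cl .$$
This proves the last assertion, and shows that (b) and (c) both fail. $\square$

**Remark 3.1.** The equivalence of (a) and (c) also holds for ordinary fixed-design regression, with $nR_n$ replaced by $E\sum_{t\le n}(\hat\mu_t-\mu_t)^2$ and the design included in the specification. For sufficiency, apply Proposition 3.1 with a single replicate to the column spaces in $\mathbb R^n\subset\ell^2$. Its proof uses only upper bounds on their dimensions.

For necessity, use distinct Walsh sequences as regressors. These take the values $\pm1$, have periods that are powers of two, and are orthogonal over a common period. Let $n_l\ge2n_{l-1}$ be a power of two such that $n_l/2$ is a common period for $M_0$ and the first $l$ blocks. Set the additional regressors of block $l$ to zero for $t\le n_l/2$, and scale $\gamma_j$ by $(n_l/2)^{-1/2}$. At $n=n_l$ the regressors of $M_0$ and of the first $l$ blocks are orthogonal and the later ones vanish, so the same lower bound applies. Each model satisfies $n^{-1}\mathbf X^T\mathbf X\to I$.

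**Remark 3.2.** Proposition 3.1 of [6] asserts bounded integrated risk for every fixed probability measure $\lambda$. Some restriction on $\lambda$ is needed. If the maximal normalized risk is unbounded, choose $\mu_l$ and $n_l$ with $n_lR_{n_l}(\mu_l)\ge4^l$, and take $\lambda=\sum_l2^{-l}\delta_{\mu_l}$. This is why we integrate against the priors.

## 4. The Bayesian model average and the bootstrap

Draw $n$ observations with replacement from $Y_1,\ldots,Y_n$, and recompute the estimator, including the posterior model probabilities, to obtain $\hat\mu^*$. This is the analogue in (2.1) of the paired bootstrap of [6]. We call the bootstrap *consistent at $\mu$* if two things hold. First, $\hat\mu$ and $\hat\mu^*$ are defined with probability tending to one. Second, the bounded Lipschitz distance on $\ell^2$ between the conditional law of $\sqrt n(\hat\mu^*-\hat\mu)$ and the law of $\sqrt n(\hat\mu-\mu)$ tends to zero in probability.

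Let $\nu_t$ be the number of times $Y_t$ is drawn. Given these counts, $\sqrt n(\bar Y^*-\mu)$ has independent $N(0,v_n)$ coordinates, where $v_n=n^{-1}\sum_t\nu_t^2\in[1,n]$. By the central limit theorem for multinomial sums [16],
$$\sqrt n\,(v_n-2)\Rightarrow N(0,2).\tag{4.1}$$
So the estimator is applied to noise with about twice the variance that its likelihood assumes. We write $P_v$ and $E_v$ when $(x,z)$ has independent $N(0,v)$ coordinates.

Let $\mathcal I(u)=(u-1-\log u)/2$ for $u\ge1$, and $\mathcal I(u)=0$ for $0\le u\le1$. Chernoff's bound reads $P(\chi_d^2>ud)\le e^{-d\mathcal I(u)}$. Define $\xi_j>1$ and the *inflated weights* $w_j(v)$ by
$$w_j=e^{-d_j\mathcal I(\xi_j)},\qquad w_j(v)=e^{-d_j\mathcal I(\xi_j/v)},\qquad v\ge1 .$$
They increase with $v$, and convexity of $\mathcal I$ gives $w_j(v)\ge w_j^{1/v}$. Our second condition is
$$\sum_{j\ge1}w_j(v)<\infty\quad\text{for some }v>2.\tag{B}$$

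Condition (B) implies (R). Indeed, it forces $\xi_j>2$ for large $j$. Then $d_j\le h_j/\mathcal I(2)$, and so $w_j\rho_j\le Cw_j^{1/2}\le Cw_j(2)$.

**Lemma 4.1.** (i) *If $3/2\le v\le\xi_j$ and $b$ is in the range of $G_j$, then for an absolute constant $C$,*
$$w_j(1+|b|)\,E_v\{L_b(z);\ |G_jz|^2\le\xi_jd_j\}\le Cw_j(v).$$

(ii) *If $1\le u<v$, then $P(v\chi^2_{d_j}>\xi_jd_j)\ge c_{u,v}\,w_j(u)$, where $c_{u,v}>0$ does not depend on $j$.*

*Proof.* Drop the subscript $j$, and put $t=\xi d$ and $r=|b|$.

(i) The density of $N(0,vI_d)$ with respect to $N(0,I_d)$, at a point of squared norm $s$, equals $\{w(v)/w\}e^{-\kappa(t-s)}$, where $\kappa=(1-1/v)/2\ge1/6$. The left side is therefore
$$w(v)(1+r)E\{e^{-\kappa(t-S)};\,S\le t\},\qquad S=(r+N)^2+\chi^2_{d-1}.$$
On $\{|N|\le r/2\}$, the function $(r+N)^2$ has derivative at least $r$ in $N$. Also $P(|N|>r/2)\le2/r$. Hence $S$ falls in any unit interval with probability at most $C/(1+r)$. Summing over the unit intervals below $t$ gives the bound.

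(ii) Let $c_{u,v}=\inf_dP(d<\chi^2_d\le vd/u)$, which is positive by the central limit theorem. The claim is immediate if $\xi\le v$. Otherwise put $q=\xi/v>1$. At any $s\le\xi d/u$, the ratio of the density of $\chi_d^2$ to that of $q\chi_d^2$ is
$$q^{d/2}e^{-(1-1/q)s/2}\ge e^{-d\mathcal I(\xi/u)},$$
because $2\mathcal I(y)=\sup_{q\ge1}\{(1-1/q)y-\log q\}$. Integrate over $qd<s\le\xi d/u$. $\square$

**Theorem 4.1.** *In the model (2.1), condition* (B) *holds if and only if, for every specification and every regular model $i$, the bootstrap is consistent at $\pi_i$-almost every $\mu$.*

*If* (B) *fails, there is an orthogonal specification in which $\hat\mu$ and $\hat\mu^*$ are almost surely defined and the bootstrap is inconsistent at every $\mu\in M_0$.*

*Proof of sufficiency.* Let $\bar v>2$ satisfy (B), and apply Lemma 2.1 with $s_j=w_j(\bar v)$. We show that $(\hat a-x,\hat b)\to0$ in $P_v$-probability, uniformly for $v\in[3/2,\bar v]$. On $\{|x|\le T\}$,
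$$|(\hat a-x,\hat b)|\le\frac{|\nabla g_*(x)|+C_T\sum_j\Delta_j}{g_*(x)},\qquad\Delta_j=\int e^{-c|a|}(1+|b|)L_b(z)\,d\Pi_j ,$$
and the estimator is defined whenever $\sum_j\Delta_j<\infty$. By Lemma 2.1(i), it suffices to show that $\sum_j\Delta_j\to0$ in probability.

On $\{|G_jz|\le T\}$ we have $L_b(z)\le e^{T|b|-|b|^2/2}$. So each $\Delta_j$ tends to zero in probability by Lemma 2.1(iii).

Take $J$ so large that $\xi_j>\bar v$ for $j>J$. The event that $|G_jz|^2>\xi_jd_j$ for some $j>J$ has probability at most $\sum_{j>J}s_j$. By Lemma 4.1(i), the expectation of $\sum_{j>J}\Delta_j$ on its complement is at most $C\sum_{j>J}s_jm_j$. Both bounds tend to zero as $J\to\infty$, uniformly in $n$ and $v$. This proves the claim.

By (4.1), it follows that $\sqrt n(\hat\mu^*-H\bar Y^*)\to0$ in probability. Since (R) holds, Theorem 3.1 gives $\sqrt n(\hat\mu-H\bar Y)\to0$ as well. The bootstrap is consistent for the finite dimensional mean $H\bar Y$ [5], and therefore for $\hat\mu$.

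*Proof of necessity.* Suppose that (B) fails. Since priors may be supported on subspaces of the $V_j$, we may replace $d_j$ by
$$\min\{d_j,\ \lceil\log(1/w_j)/\mathcal I(2)\rceil\}.$$
Any index that is changed has $\xi_j\le2$ afterwards, so (B) still fails. Now $\liminf\xi_j\ge2$, and we use only indices with $\xi_j\ge3/2$. For these, $16\xi_jd_j\le C_0\log(1/w_j)$ with an absolute constant $C_0\ge1$.

If $b$ had the prior $N(0,(\xi_j-1)I_{d_j})$, then $w_jf_j$ would equal
$$X_j=\exp\{(1-1/\xi_j)(|z_j|^2-\xi_jd_j)/2\}.$$

*Step 1: choice of blocks.* We claim that there is $c>0$ with the following property. For each $v_0\in(2,3)$, there are finite sets $J$, arbitrarily far out and with $\sum_Jw_j^{3/4}$ arbitrarily small, such that
$$P_v\Big(\max_JX_j\ge1,\ \ \max_JX_j\ge c\sum_JX_j\Big)\ge c\qquad\text{for all }v\in[v_0,3].\tag{4.2}$$

If $\liminf\xi_j=2$, take $J=\{j\}$ with $\xi_j\le v_0$, and use $\inf_dP(\chi^2_d>d)>0$.

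Suppose instead that $\liminf\xi_j>2$. By Lemma 4.1(ii) with $2<u<v_0$, we have $\sum_jP_{v_0}(X_j>1)=\infty$. Choose $J$ far out so that the sum over $J$ lies in $[1,2]$. The same lemma with $(u,v)=(3/2,2)$ bounds $\sum_Jw_j^{2/3}$ by an absolute constant. Thus $\sum_Jw_j^{3/4}$ is small.

For each $\kappa>1/2$ there is $C$ such that, for all $d$, all real $u$ and all $y\ge0$,
$$P(\chi^2_d>u-y)\le Ce^{\kappa y}P(\chi^2_d>u).$$
For $d\ge2$ this holds because moving the argument up by $y$ multiplies the density by at least $e^{-y/2}$. For $d=1$ the factor is at least $(1+y)^{-1/2}e^{-y/2}$ on $[1,\infty)$, which suffices since $P(\chi_1^2>1)>0$.

For large $j$ and $v\ge2$, the number $v(1-1/\xi_j)$ exceeds a constant greater than one. Taking $\kappa$ close to $1/2$, we find $\alpha<1$ such that
$$P_v(X_j>sT)\le Cs^{-\alpha}P_v(X_j>T),\qquad 0<s\le1,\quad T>0.$$
Integration in $s$ gives $E_v\min(X_j/T,1)\le C'P_v(X_j>T)$.

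For $v\ge v_0$, choose $T\ge1$ with $\sum_JP_v(X_j>T)=1$. By independence, $\max_JX_j>T$ with probability at least $1-1/e$. By Markov's inequality, $\sum_J\min(X_j/T,1)\le10C'$ with probability at least $0.9$. When both occur, $\sum_JX_j\le10C'\max_JX_j$. This proves (4.2).

*Step 2: the priors.* Let $\gamma_j$ be $N(0,(\xi_j-1)I_{d_j})$ conditioned on $|b|^2\le16\xi_jd_j$. We choose sample sizes $n_l\ge3$ and disjoint blocks $J_l$ inductively. For $j\in J_l$, the prior on $V_j$ is $\gamma_j$ scaled by $n_l^{-1/2}$. Models in no block receive the prior $\pi_0$. Let $w_*\in[w_0,1]$ be their total weight, including $w_0$.

For $j$ in a block, let $\Gamma_j$ be $w_j$ times the prior mean of $(1+|b|)L_b(z)$ at sample size $n$. It bounds the contribution of model $j$ to both the numerator and the denominator of (2.3). Since $\gamma_j$ has no atom at zero, $\Gamma_j\to0$ as $n\to\infty$, uniformly for bounded $z_j$.

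Choose $n_l\ge2C_0n_{l-1}^2$ so large that, at $n=n_l$, the sum of $\Gamma_j$ over the earlier blocks is below $1/l$ with $P_v$-probability at least $1-1/l$, for all $v\in[1,3]$. Then choose $J_l$ by Step 1, with $v_0=2+n_l^{-1/2}$ and $\sum_{J_l}w_j^{3/4}\le2^{-l}$.

For $j\in J_l$, the prior at sample size $n$ is supported on $|b|^2\le C_0(n/n_l)\log(1/w_j)$. Also $(1+|b|)E_vL_b\le2e^{v|b|^2/2}$. Hence $E_v\Gamma_j\le2w_j^{3/4}$ whenever $v\le n$ and $n_l\ge2C_0n^2$. It follows that $\hat\mu$ and $\hat\mu^*$ are almost surely defined for every $n$, and that the later blocks are negligible at $n=n_l$. Along this subsequence, uniformly in $v\in[1,3]$,
$$\hat b=\frac{\sum_{J_l}w_j\nabla f_j+o_P(1)}{w_*+\sum_{J_l}w_jf_j+o_P(1)}.\tag{4.3}$$

*Step 3: inconsistency.* For the original data $v=1$, and
$$E\sum_{J_l}w_j|\nabla f_j|\le\sum_{J_l}w_j\{C_0\log(1/w_j)\}^{1/2}\to0 .$$
Thus $\hat b\to0$ in probability along $n_l$.

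Now let $2+n_l^{-1/2}\le v\le3$. Except with probability at most $\sum_{J_l}w_j\to0$, we have $|z_j|^2\le4\xi_jd_j$ for all $j\in J_l$. Without truncation, the posterior in model $j$ would be normal with mean $(1-1/\xi_j)z_j$ and covariance at most $I$. By Markov's inequality, it gives the truncation ball probability at least $3/4$, while the untruncated prior gives it at least $15/16$. Consequently
$$\tfrac34X_j\le w_jf_j\le\tfrac{16}{15}X_j .$$
By the Cauchy–Schwarz inequality in each direction, truncation moves the posterior mean by at most $2/3$.

If $X_j\ge1$, then $|z_j|^2\ge\xi_jd_j\ge2\log(1/w_j)$. So $|\nabla\log f_j|\ge|z_j|/3-2/3\ge1$ for large $l$. The vectors $\nabla f_j$, $j\in J_l$, are orthogonal. Therefore (4.2) and (4.3) give $P_v(|\hat b|\ge c')\ge c'$ for a constant $c'>0$ and all large $l$.

By (4.1), $v_{n_l}$ lies in this range of $v$ with probability bounded away from zero. Consider the bounded Lipschitz function $u\mapsto\min\{1,\operatorname{dist}(u,M_0)\}$. Along $n_l$, its mean at $\sqrt n(\hat\mu-\mu)$ tends to zero, while its mean at $\sqrt n(\hat\mu^*-\hat\mu)$ stays away from zero. The bootstrap is inconsistent. $\square$

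**Remark 4.1.** Suppose (R) holds and (B) fails. By Theorem 3.1, the estimator just constructed is equivalent in mean square to least squares in $M_0$, at almost every $\mu\in M_0$. So the failure of its bootstrap is not due to a non-normal limit.

**Remark 4.2.** Smaller resamples need less. Suppose $m$ observations are drawn, with $m/n\to\tau\in(0,1)$, and the root $\sqrt m(\hat\mu^*-\hat\mu)$ is used. The noise variance $m^{-1}\sum_t\nu_t^2$ now tends to $1+\tau$. The sufficiency proof applies with $3/2$ replaced by $1+\tau/2$, provided $\sum_jw_j(v)<\infty$ for some $v>1+\tau$. That condition implies (R) by the argument given for (B).

## 5. Two examples

Suppose first that the $d_j$ are bounded. Then (R) reads $\sum_jw_j\sqrt{\log(1/w_j)}<\infty$. Since $\xi_j\to\infty$, we have $w_j(v)=w_j^{1/v+o(1)}$. So (B) holds exactly when $\sum_jw_j^\alpha<\infty$ for some $\alpha<1/2$.

For nested models, the conditions remain necessary when the list is prescribed and only the priors are free.

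**Corollary 5.1.** *In the model (2.1), fix any list $M_0\subset M_1\subset\cdots$ with $d_j=j$. The risk conclusions of Theorem 3.1 hold for all within-model priors if and only if*
$$\sum_{j\ge1}w_j(j\log j)^{1/4}<\infty.\tag{5.1}$$
*The bootstrap conclusion of Theorem 4.1 holds for all within-model priors if and only if*
$$\limsup_jw_j^{1/j}<\sqrt{2/e}\approx0.858.\tag{5.2}$$

*Proof.* For $j\ge2$, if $w_j\ge j^{-3}$ then $\rho_j\le C(j\log j)^{1/4}$. Otherwise $w_j\rho_j\le Cj^{1/4}w_j^{1/2}\le Cj^{-5/4}$. Thus (5.1) implies (R).

Conversely, for $s\ge1$ let $W_s$ be the total weight of the models with $2^s\le j<2^{s+1}$. Give these models a common prior on $M_0\oplus(M_{2^s}\ominus M_{2^{s-1}})$, and give $M_1$ the prior $\pi_0$. In this way we can reproduce any orthogonal specification with weights $W_s$ and added dimensions $2^{s-1}$. By the construction in Theorem 3.1, the risk conclusions require $\sum_sW_s\rho(W_s,2^{s-1})<\infty$. This forces $W_s\le C2^{-s/4}$, hence $\rho(W_s,2^{s-1})\ge c(s2^s)^{1/4}$, and (5.1) follows.

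With $d_j=j$, condition (B) is equivalent to $\liminf\xi_j>2$. This is (5.2), because $e^{-\mathcal I(2)}=\sqrt{2/e}$. When it fails, every block in the necessity proof of Theorem 4.1 consists of one model. That proof uses orthogonality and independence only within blocks, so it applies to the given list with $V_j=M_j\ominus M_0$. $\square$

The table shows when each property is guaranteed for some familiar weights, with $a>1$ and $0<q<1$.

| Models | $w_j$ proportional to | Risk of order $1/n$ | Consistent bootstrap |
|---|---|---|---|
| bounded $d_j$ | $j^{-1}\{\log(j+1)\}^{-a}$ | $a>3/2$ | no $a$ |
| bounded $d_j$ | $j^{-a}$ | every $a$ | $a>2$ |
| nested, $d_j=j$ | $j^{-a}$ | $a>5/4$ | no $a$ |
| nested, $d_j=j$ | $q^j$ | every $q$ | $q<\sqrt{2/e}$ |

## 6. Discussion and conclusions

The two conditions reflect different mechanisms. In the worst case for risk, model $j$ captures the posterior with probability of order $w_j/\rho_j$, and then causes a normalized loss of order $\rho_j^2$. The risk is driven by rare, large errors. Under resampling the noise variance doubles, and the chance of a capture is governed by the much larger inflated weight. Unless those weights are summable, captures need not be rare in the resamples.

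Both conditions are guarantees over all within-model priors, and a particular family of priors may do well without them. The unfavorable priors for risk are finely tuned. Those for the bootstrap are only centered truncated normal laws, possibly degenerate, with suitable scales. Exact conditions for a fixed family, such as unit information priors, would be of interest.

We have assumed Gaussian errors with known variance. Apart from Remark 3.1, we have also assumed a replicated design. When individual cases are resampled in a general regression, the design changes along with the noise, and we do not know the exact condition for bootstrap consistency in that setting.
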